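# A Logarithmic Tempo Suffices in Non-stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an environment changes in wall-clock time, a reinforcement learning (RL) agent must decide when to interact with it and must train between interactions. Regret bounds based on variation or smoothness require the agent to be faster than the environment. We show that it can be exponentially slower. Consider an episodic Markov decision process (MDP) on $[0,T]$ whose rewards and transitions are sums of any number of oscillations with unknown frequencies up to $F$. Their amplitudes and phases may drift, subject to a total budget $B$. We give an agent that plays at most $K$ episodes and runs in time polynomial in $K$, $\log(FT)$ and the size of the MDP. Its suboptimality, averaged over all of $[0,T]$, is $\widetilde{\mathcal O}\big((B^2\log(FT)/K)^{1/4}\big)$, and a lower bound matches all three exponents. The choice of interaction times is essential. An agent with a constant tempo needs $\Omega(FT)$ episodes. An agent with independent random times needs training time superpolynomial in $\log(FT)$, unless Learning With Errors is easy.

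## 1 Introduction

A policy is used some time after its training data were collected. If the environment moves in the meantime, the pace of the agent becomes part of the learning problem. Lee et al. [1] formalized this with the time-elapsing MDP, in which the environment follows a wall clock and the agent selects its interaction times. They asked for the best sequence of times. Their `ProST` framework forecasts the MDP, trains on the forecast, and tunes a constant spacing between episodes by minimizing a regret upper bound.

This leaves two basic questions open: *how slow can the agent be, and when should it interact?* The available theory suggests that the agent must keep up. With total variation $V$ and $K$ episodes, the optimal average regret is of order $(V/K)^{1/3}$ [5–7]. One oscillation of frequency $F$ has $V\asymp FT$, so this bound needs $K\gg FT$. Bounds for smooth drift [8] have the same threshold.

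An example shows what is at stake. A robot chooses between two routes, and the advantage of the first is $\frac14\cos(2\pi\xi t)$ for an unknown $\xi\le F$. The robot makes occasional trips to learn, and should be ready to choose well at any moment. If its trips are $\Delta$ apart, it cannot tell $\xi$ from $\xi+1/\Delta$, and it may do well on every trip while knowing nothing about the times in between. Random trip times remove this ambiguity, but leave about $FT$ candidate frequencies to examine. The saving in interaction is then lost in training. In an MDP there is a further difficulty: the robot cannot choose what it observes, because the states it can reach also change with time.

Our key observation is that the interaction times can carry out the search. We use times that are individually uniform but jointly structured, so that any frequency present in the current forecast error can be read off bit by bit.

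The resulting agent, `OffBeat`, keeps the division in [1] between a future policy optimizer and a time optimizer. It observes only its own trajectories, and needs no reachability assumption or separation between frequencies. We bound its regret (Theorem 1) through an exploration inequality (Proposition 1) and a forecasting bound (Proposition 2). We then show that the rate is optimal (Theorem 2) and that the two natural alternative schedules fail (Theorems 3 and 4). For a fixed small regret, the picture is as follows.

| Interaction times | Resources |
|---|---|
| Constant tempo | $\Omega(FT)$ episodes |
| Independent random times | Training time superpolynomial in $\log FT$, under Assumption 1 |
| Any schedule | $\Omega(\log FT)$ episodes |
| `OffBeat` | $\widetilde{\mathcal O}(\log FT)$ episodes and $\mathrm{poly}(\log FT)$ training time |

Appendix A discusses related works and the tools we borrow. Appendix B contains all proofs.

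**Notation**

We write $\mathrm e(y)=\exp(2\pi\mathrm iy)$, $\{y\}$ for the fractional part, $[n]=\{1,\dots,n\}$, $\mathrm{TV}$ for total variation over time, and $\langle f\rangle=\frac1T\int_0^Tf$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout,
$$b=\lceil\log_2(2+FT)\rceil .$$
The symbol $\widetilde{\mathcal O}$ hides factors polynomial in the size of the MDP and in $\log K$.

## 2 Problem statement: An agent slower than its environment

### 2.1 Time-elapsing Markov Decision Process

For each $t\in[0,T]$, the MDP $\mathcal M_t$ has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. There are $d=SAH$ triples $x=(h,s,a)$ of step, state and action. At $x$, the reward lies in $[0,1]$ with mean $R_t(x)$, and the next state has law $P_t(\cdot\mid x)$. A discount factor can be absorbed into the rewards. We call $t\mapsto R_t(x)$ and $t\mapsto P_t(s'\mid x)$ the *entries* at $x$. They are measurable and fixed in advance. The value of a policy $\pi$ is $V_t^\pi$, and the optimal value is $V_t^*$.

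The agent plays at most $K$ episodes at times of its choice and sees their states and rewards. It deploys a *clocked policy*: a randomized program, built from past episodes, that takes a time $t$ and returns a policy $\pi^t$. Dependence on the clock is unavoidable, since the best action may change $FT$ times. Performance is measured by the **wall-clock regret**
$$\mathfrak R=\mathbb E\,\frac1T\int_0^T\big(V_t^*-V_t^{\pi^t}\big)\,dt .$$
This is the expected loss on an episode requested at a uniformly random moment. It is the continuous-time form of the regret used in [2–4]. It also puts agents with different numbers of episodes on the same scale, as asked for in the conclusion of [1].

### 2.2 Spectral variation budget

The usual variation budget charges for every swing of an oscillation. We charge only for its size and for changes in its amplitude and phase.

**Definition 1 (Spectral variation budget).** A function $\widetilde f:[0,T]\to\mathbb R$ has *budget $B$ at tempo $F$* if it is a finite sum
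$$\widetilde f(t)=\operatorname{Re}\sum_n a_n(t)\,\mathrm e(\xi_nt),\qquad 0\le\xi_n\le F,\qquad \sum_n\big(|a_n(0)|+\mathrm{TV}(a_n)\big)\le B,$$
with complex-valued amplitudes $a_n$. For $B\ge1$, the class $\mathcal C(B,F,\rho)$ consists of the environments in which every entry $f$ satisfies $\langle(f-\widetilde f)^2\rangle\le\rho^2$ for some such $\widetilde f$.

With the single frequency $0$, this is the ordinary variation budget plus the initial value. In general the frequencies are arbitrary reals and may differ between entries. Oscillations may start, stop or jump in phase at unknown times.

### 2.3 Training time

Let $K\ge4$ be a power of $4$, which loses only a constant factor. Divide $[0,T)$ into $K$ *slots* of length $\Delta=T/K$. When describing and analyzing `OffBeat`, we measure time in units of $\Delta$. Slot $k$ is then $[k,k+1)$ for $0\le k<K$, and all frequencies are below $2^b$.

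Draw independent fair bits $\beta_{-1},\beta_0,\dots$. Slot $k$ contains one episode if $(\beta_{k-1},\beta_k)=(0,1)$, and is idle otherwise. Consecutive episodes are therefore at least one slot apart.

We run two copies of the procedure below, one on the even slots and one on the odd slots. They share no data. The clocked policy for slot $k$ thus uses only episodes from slots up to $k-2$, and all of slot $k-1$ is available for training it. Within one copy, the slots are non-idle independently with probability $1/4$.

## 3 Future policy optimizer

### 3.1 MDP forecaster

For each entry $f$, a copy keeps a list $\mathcal L$ of integers. The list is initially empty and is extended by the time optimizer. Let $\mathbb G=\{0,K^{-2},\dots,1-K^{-2}\}$. A *feature* is a function
$$\phi(t)=\mathbf 1\{t\ge j\}\cos(2\pi\xi t+v\pi/2),\qquad \xi=m+\nu,$$
indexed by $\nu\in\mathbb G$ and integers $0\le j<K$, $0\le m<2^b$ and $0\le v<4$. It becomes *active* when $m$ enters $\mathcal L$, and then receives the weight $W_\phi=w_0:=1/(8K^8)$. With $\eta=1/(2\sqrt K)$, the forecast on the current slot is
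$$\zeta(t)=\eta\sum_{\phi\text{ active}}W_\phi\,\phi(t),\qquad \widehat f(t)=\min\{1,\max\{0,\zeta(t)\}\}.$$

Suppose that $f$ is an entry at $x$ and that slot $k$ has an episode at time $t_k$. Its *residual* is
$$\widehat g_k=\mathbf 1\{x\text{ is visited}\}\,\big(Y_k-\widehat f(t_k)\big),$$
where $Y_k$ is the reward at $x$ or the indicator of the relevant next state. The time optimizer labels each episode as *fitting* or *search*. After a fitting episode, every active weight is updated by
$$W_\phi\leftarrow W_\phi\big(1+\eta\,\widehat g_k\,\phi(t_k)\big).\tag{3.1}$$
Search episodes do not change the weights.

The forecast MDP $\widehat{\mathcal M}_t$ has the entries $\widehat f(t)$, with each transition vector normalized to sum to one. A zero vector is replaced by the uniform distribution.

### 3.2 Finding the future policy

Fix $\epsilon\in[1/K,H]$. Let $\lambda_j=2^j\epsilon$, and let $J$ be the least index with $\lambda_J\ge2H^2d$. At time $t$, the clocked policy takes two steps.

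**(1) Draw a bonus.** Choose a triple $x$ uniformly, and choose $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j}$.

**(2) Plan.** Add $\lambda_j$ to the reward at $x$ in $\widehat{\mathcal M}_t$, and return an optimal policy found by backward induction.

The agent uses this same policy in all of its own episodes.

## 4 Time optimizer

### 4.1 Interaction times

A *block* of level $\ell\in\{0,\dots,\log_2K\}$ is a set of slots $D=\{j2^\ell,\dots,(j+1)2^\ell-1\}$. For each block, a copy draws $u_D$ and $\sigma_D$ independently and uniformly from $[0,1)$. For $k\in D$ and $0\le i\le b$, define
$$t_{k,D,i}=k+\big\{u_D+k\sigma_D+2^{-i}\big\}.\tag{4.1}$$

With probability $1/2$, a non-idle slot $k$ holds a fitting episode at an independent uniform time. Otherwise it holds a search episode, whose *type* $(\ell,i)$ is uniform among the $L=(1+\log_2K)(b+1)$ possibilities. Its time is then $t_k=t_{k,D,i}$, where $D$ is the block of level $\ell$ containing $k$.

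Before each of its slots $k$, the copy *decodes* every block $D\subseteq\{0,\dots,k-1\}$ that it has not yet decoded. Let $\ell$ be the level of $D$. For each entry and each pair $(\nu,\alpha)\in\mathbb G^2$, it computes
$$Z_i=8L\sum_{k'\in D\text{ of type }(\ell,i)}\widehat g_{k'}\,\mathrm e(-\nu t_{k'}-\alpha k'),\qquad 0\le i\le b .$$
Starting from $m_0=0$, it sets
$$m_i=m_{i-1}+2^{i-1}\,\mathbf 1\big\{\operatorname{Re}\big(Z_i\overline{Z_0}\,\mathrm e(-m_{i-1}2^{-i})\big)<0\big\},\qquad 1\le i\le b,\tag{4.2}$$
and adds $m_b$ to the list of that entry. There are fewer than $2K$ blocks, so a list never has more than $2K^5$ integers. At most $8K^8=1/w_0$ features per entry ever become active.

To see the purpose of (4.1), write a frequency as $m+\nu$. Within a block, the large integer $m$ acts only through a phase and the number $m\sigma_D\bmod1$, which can be guessed on the small grid $\mathbb G$. The shift $2^{-i}$ rotates that phase by $m2^{-i}$, and so reveals one bit of $m$.

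### 4.2 Theoretical analysis

Our main result bounds the regret by a forecasting term and an exploration term.

**Theorem 1 (`OffBeat` wall-clock regret).** *On every environment in $\mathcal C(B,F,\rho)$, `OffBeat` satisfies $\mathfrak R\le\mathfrak R_I+\mathfrak R_{II}$, where*
$$\mathfrak R_I=\frac{CH^4S^2d^4}{\epsilon}\Big(\rho^2+B\sqrt{b/K}\,\log^3K\Big),\qquad \mathfrak R_{II}=C\epsilon\log(dK).$$
*In particular, $\epsilon=\min\{H,\ H^2Sd^2(\rho+(B^2b/K)^{1/4})\}$ gives*
$$\mathfrak R\le CS^3A^2H^4\left(\rho+\Big(\frac{B^2\log(2+FT)}{K}\Big)^{1/4}\right)\log^3(dK).$$
*The expected total regret of the agent's own episodes is $K\mathfrak R/4$. A finite-precision implementation obeys the same bounds on $\mathfrak R$. It uses $\mathrm{poly}(K,d,b)$ bit operations for all of its training, and for each evaluation of the clocked policy.*

The parameters $B$ and $\rho$ are needed only to tune $\epsilon$. The statement about the agent's own episodes shows that the dynamic regret of [1] is controlled as well.

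The theorem also accounts for the time spent on computation. Fix $S,A,H,B$, let $\rho=0$, and suppose that the processor performs one bit operation per second. For a small constant $\kappa>0$ and $K\asymp T^\kappa$, each round of training fits in one slot whenever $b\le\sqrt K$. The regret is then $\widetilde{\mathcal O}(T^{-\kappa/8})$, even if the environment oscillates $\exp(T^{\kappa/3})$ times per second.

#### 4.2.1 Analysis of $\mathfrak R_{II}$

A forecaster can be expected to be accurate only where the agent goes. The random bonus makes this sufficient.

**Proposition 1 (From forecast error to regret).** *Let $\mathcal M$ and $\widehat{\mathcal M}$ be any two MDPs as in Section 2.1, and set*
$$\iota(x)=\max\big\{|R(x)-\widehat R(x)|,\ \tfrac12\|P(\cdot\mid x)-\widehat P(\cdot\mid x)\|_1\big\}.$$
*Draw $\pi$ from $\widehat{\mathcal M}$ as in Section 3.2. Let $q(x)$ be the probability of visiting $x$ in $\mathcal M$, averaged over this draw. Then*
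$$V^*-\mathbb EV^\pi\le(J+3)\epsilon+\frac{5H^4d^3}{\epsilon}\sum_xq(x)\,\iota(x)^2 .$$

#### 4.2.2 Analysis of $\mathfrak R_I$

Let $q_t(x)$ be this visiting probability for $\mathcal M_t$ and $\widehat{\mathcal M}_t$.

**Proposition 2 (Forecasting error).** *On every environment in $\mathcal C(B,F,\rho)$, every entry $f$ at $x$ satisfies*
$$\mathbb E\big\langle q_t(x)\,(f-\widehat f)^2\big\rangle\le\rho^2+CB\sqrt{b/K}\,\log^3K .$$

The weight $q_t(x)$ depends on the agent's own forecasts and may be very irregular, so we do not try to recover the spectrum of $f$. We show instead that the weighted error $q_t(x)(f-\widehat f)$ has small correlation with each feature in a representation of $f$. Before a feature is active, a large correlation on any block would have activated it. Afterwards, the update (3.1) controls the correlation.

#### 4.2.3 Optimal tempo

All our lower bounds use one state, one step and two actions. Action $0$ has a Bernoulli reward of mean $\frac12$. Action $1$ has a Bernoulli reward of mean $\frac12+f(t)$, where $|f|\le\frac14$. The bounds hold even if the agent always sees the reward of action $1$, interacts in any order, and chooses its policy for all of $[0,T]$ after its last episode.

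**Theorem 2 (Lower bound for every schedule).** *There are constants $c,C$ such that the following hold whenever $FT\ge CK^3$, for every agent with $K$ episodes and unlimited computation.*

1. *Some environment in $\mathcal C(1,F,0)$ gives $\mathfrak R\ge c\min\{1,(b/K)^{1/4}\}$.*
2. *If $K\ge CB^2b^3$, some environment in $\mathcal C(B,F,0)$ gives $\mathfrak R\ge c\,(B^2b/K)^{1/4}$.*

Thus the exponents of $B$, $K$ and $\log FT$ in Theorem 1 are all optimal. For fixed $S,A,H,B$ and a fixed small regret, the required number of episodes is $\log FT$, up to powers of $\log\log FT$.

### 4.3 Simpler schedules

The schedule of [1] has a constant spacing $\Delta$ and $\lfloor T/\Delta\rfloor$ episodes. No forecaster can make such an agent much slower than its environment.

**Theorem 3 (Constant tempos).**

1. *Suppose that $t_k=t_1+(k-1)\Delta$, where $(t_1,\Delta)$ is chosen in advance, possibly at random, and $128/F\le\Delta\le T$. Then some environment in $\mathcal C(1,F,0)$ gives $\mathfrak R\ge1/25$.*
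2. *Suppose that $FT\ge1$ and that the $K$ times come from $n$ arithmetic progressions of length at most $K$, each chosen adaptively when it is first used. Then some environment in $\mathcal C(1,F,0)$ gives $\mathfrak R\ge\frac1{4\pi}-C\sqrt{K^{3n}/(FT)}$.*

This does not contradict [1], where regret is measured only at the interaction times.

Random sampling is the classical remedy for aliasing [26]. Call an agent *jittered* if, whenever it requests a time $\tau\in[0,T-1]$, the episode occurs at an independent uniform point of $[\tau,\tau+1)$. The actual time is reported to any precision the agent wants. Independent uniform times on $[0,T]$, for an integer $T$, are a special case.

**Assumption 1 (Learning With Errors).** Fix any integer $\gamma\ge3$. Let $Q$ be the least prime with $Q\ge n^\gamma$, and let $\chi$ be the rounded Gaussian of standard deviation $\sqrt n$. Consider independent samples $(\mathbf a,y)$ with $\mathbf a$ uniform in $\mathbb Z_Q^n$. No randomized polynomial-time algorithm distinguishes the following two cases with constant advantage for all large $n$:

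- $y=\mathbf a\cdot\mathbf s+z\bmod Q$, with one secret $\mathbf s\sim\chi^n$ and a fresh $z\sim\chi$ in each sample;
- $y$ is uniform in $\mathbb Z_Q$ and independent of $\mathbf a$.

This standard assumption follows from the worst-case quantum hardness of approximating the length of the shortest lattice vector within every polynomial factor [22, 23].

**Theorem 4 (Random times).** *Let Assumption 1 hold, let $\delta>0$, and let $T=T(F)$ be a positive integer computable in time $\mathrm{poly}(\log F)$. Count as running time both training and one evaluation of the clocked policy. Then no jittered agent with running time $\mathrm{poly}(\log F)$ achieves $\mathfrak R\le\frac1{4\pi}-\delta$ for all large integers $F$ and all $f(t)=\frac14\cos(2\pi mt)$ with $m\in[F]$.*

An agent that always plays action $0$ has regret exactly $\frac1{4\pi}$. In the worst case, an efficient jittered agent therefore does no better than one that ignores its data. `OffBeat` also has uniform times within each slot, so the difference lies entirely in their joint distribution.

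## 5 Discussions

### 5.1 Seasonal and linear drift

The experiments of [1] use sinusoidal drift and an ARIMA forecaster, while its regret bounds do not exploit such structure. Theorem 1 covers periodic drift and the noise-free continuous-time counterpart of ARIMA, without observing any latent parameter.

**Corollary 1.** *Let $r\ge1$, and suppose that each entry is of one of two kinds:*

1. *periodic, with an unknown period in $[1/F_0,T]$ and variation at most $r$ per cycle;*
2. *an $F_0$-Lipschitz solution of an unknown homogeneous linear differential equation of order at most $r$ with constant real coefficients.*

*Then `OffBeat`, tuned with $r$ and $F_0$, has $\mathfrak R=\widetilde{\mathcal O}\big((r\log(2+F_0T)/K)^{1/4}\big)$.*

The first kind includes square waves and any Lipschitz function of a sinusoid. The second includes sums of polynomial trends and damped oscillations with arbitrarily close frequencies.

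### 5.2 Why a spectral budget?

Among stationary processes, only those made of pure oscillations can be tracked at arbitrarily high speed with a bounded number of episodes.

**Proposition 3.** *Let $X$ be a measurable, mean-square continuous, stationary process with values $\pm1$. Let $\alpha$ be the total mass of the atoms of the spectral measure of $t\mapsto\mathbb EX_0X_t$. Take $f(t)=X_{Ft}/4$. For fixed $K$ and $T$, every agent has expected regret at least $(1-\sqrt\alpha)/8-o(1)$ as $F\to\infty$, even if it knows $F$ and the law of $X$.*

## 6 Conclusion

For environments with a bounded spectral budget, the agent tempo that is necessary and sufficient is logarithmic in the environment tempo, up to lower-order factors. It can be attained with polynomial training time. A constant spacing cannot attain it, and under a standard assumption independent random times cannot attain it efficiently.

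The results are theoretical, and we have not optimized the polynomial factors in the regret or running time. The exponent $1/4$ is optimal for the full class, but we do not claim this for the subclasses in Corollary 1. It remains open whether the rate $K^{-1/2}$ can be attained efficiently for linear drift of order $r$ when the transitions also move.

## References

[1] H. Lee, Y. Ding, J. Lee, M. Jin, J. Lavaei, S. Sojoudi. Tempo adaptation in non-stationary reinforcement learning. NeurIPS, 2023.

[2] H. Lee, M. Jin, J. Lavaei, S. Sojoudi. Pausing policy learning in non-stationary reinforcement learning. ICML, 2024.

[3] N. Musavi, M. Ornik. Dynamic regret in time-varying MDPs with intermittent information. arXiv:2604.13255.

[4] N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972.

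[5] O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.

[6] W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi, T. Başar. Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161.

[7] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

[8] J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654.

[9] N. Chen, C. Wang, L. Wang. Learning and optimization with seasonal patterns. arXiv:2005.08088.

[10] A. Aniket, A. Chattopadhyay. Online reinforcement learning for periodic MDP. arXiv:2207.12045.

[11] P. Jayraj, P. Goyal, N. Goyal. Learning unknown oscillators from bandit feedback. arXiv:2611.27492.

[12] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[13] A. Akavia, S. Goldwasser, S. Safra. Proving hard-core predicates using list decoding. FOCS, 2003.

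[14] X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. FOCS, 2016.

[15] D. Cai, X. Chen, X. Shao, Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.

[16] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. JCSS, 1997.

[17] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC, 2008.

[18] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[19] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[20] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[21] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

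[22] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.

[23] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.

[24] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC, 2013.

[25] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[26] H. Shapiro, R. Silverman. Alias-free sampling of random noise. J. SIAM, 1960.

[27] G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inf. Theory, 2011.

[28] D. Ostrovsky, Z. Harchaoui, A. Juditsky, A. Nemirovski. Structure-blind signal recovery. NeurIPS, 2016.

## A Related Works

**Tempo in non-stationary RL.** The model and the question come from [1]. Later works study pauses in training [2] and limited budgets of observations and updates [3, 4]. Their bounds grow with the drift accumulated between updates. The variation-based rates of [5–7] are better than ours for slow drift, but become vacuous once $V\ge K$.

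**Periodic environments.** Seasonal bandits with unknown integer periods [9], periodic MDPs [10] and bandits driven by an unknown oscillator [11] all exploit repetition. We know of no earlier RL guarantee that covers the entire time axis with interaction and computation polylogarithmic in the number of cycles.

**Finding frequencies.** The decoder adapts the pairwise-independent proof of the Goldreich–Levin theorem [12]; see [13] for cyclic groups. Continuous sparse Fourier algorithms [14, 15] reconstruct a fixed signal after querying it throughout an interval. Applying such a search to a reweighted residual is an idea of [16, 17]. These methods are offline and can query the signal at any point. Our agent must predict before observing, cannot return to an earlier time, and sees an entry only when its policy reaches it. The schedule of Section 4.1 and Proposition 2 handle these constraints at the optimal rate.

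**Other tools.** The update (3.1) is the Prod rule [18], analyzed by a betting argument as in [19]. Proposition 1 follows the reductions from decision making to online estimation in [20, 21], in a form that uses squared additive errors and one planning call. With unlimited computation, such reductions could be combined with random times and a search over all frequencies. Theorem 4 shows why that route cannot be made efficient. Its proof adapts the modulus–dimension trade-off of [24], and related hardness for high-dimensional cosine neurons appears in [25]. Theorem 2 uses the usual sparse prior for an $\ell_1$ ball [27]. The filter in the proof of Corollary 1 is the device used for shift-invariant signals in [28].

## B Proof of Theoretical Analysis

### B.1 Preliminaries

Fix one copy and one entry $f$ at $x$. Sums over $k$ range over the slots of this copy. Define
$$g(t)=q_t(x)\big(f(t)-\widehat f(t)\big)$$
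on these slots, and $g=0$ elsewhere. Then $|g|\le1$. Put $p=1/(8L)$. Let $\mathcal F_k$ be generated by all the pairs $(u_D,\sigma_D)$ and by the history of the copy before slot $k$. We use two facts.

**(F1)** The forecast on slot $k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the slot is fitting with probability $1/8$ and has each search type with probability $p$. Given also this label and $t_k$, the residual $\widehat g_k$ has mean $g(t_k)$.

**(F2)** Generate each episode from its time, the forecast and an independent seed. Then the forecasts on the slots of a block $D$ are functions of the random variables other than $(u_D,\sigma_D)$. Indeed, during $D$ this pair affects only the search episodes of $D$, and those are not read until $D$ is decoded.

For a real $\xi$ and a block $D$ of level $\ell$, set
$$G_D(\xi)=\sum_{k\in D}\int_k^{k+1}g(t)\,\mathrm e(-\xi t)\,dt,\qquad \widehat G_{D,i}(\xi)=\frac1p\sum_{k\in D\text{ of type }(\ell,i)}\widehat g_k\,\mathrm e(-\xi t_k),$$
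and let $\mathcal N(\xi)=\max_{D,i}|\widehat G_{D,i}(\xi)-G_D(\xi)|$.

### B.2 Proofs of the upper bounds

**Proof of Theorem 1.**

**1. Regret.** Normalizing a nonnegative vector $v$ moves it by $|1-\|v\|_1|$ in $\ell_1$ norm, which is at most its distance to any probability vector. Hence
$$\iota_t(x)\le\sum_{f\text{ at }x}|f(t)-\widehat f(t)|,\qquad \iota_t(x)^2\le(S+1)\sum_{f\text{ at }x}(f(t)-\widehat f(t))^2 .$$
Apply Proposition 1 at each $t$, average, and apply Proposition 2 to each of the $d(S+1)$ entries. Since $J+3\le C\log(dK)$, this gives the first bound. The second follows by substitution, or from $\mathfrak R\le H$ if $\epsilon=H$.

By (F1) and (F2), given the forecast on a slot, that slot has an episode with probability $1/4$, and its time is uniform. So the agent's own episodes have expected total regret $K\mathfrak R/4$.

**2. Finite precision.** Round $\epsilon$ to a power of two, and replace each observed reward by a random bit with that mean. Round feature values and forecasts to multiples of $1/K$ within their ranges, with error at most $1/K$. In Lemma 3 below, this changes each integral against a feature by at most $1$, and weakens $\widehat g_k(\zeta-\widehat f)\le0$ to $\widehat g_k(\zeta-\widehat f)\le1/K$. The bound of that lemma grows by $\mathcal O(B)$. Each weight now has $\mathcal O(K\log K)$ bits.

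Divide time into ticks of length $2^{-b}/K$, and replace each $t_{k,D,i}$ by an independent uniform point of its tick. These times remain uniform and pairwise independent. Lemma 1 is therefore unchanged, with the new randomness grouped with $(u_D,\sigma_D)$. In Lemma 2, the replacement adds at most $16\pi L$ to the error in $Z_i$, and computing $Z_i$ numerically adds at most $1$. The threshold $128L$ allows for both, and the sign test has a constant angular margin.

The agent now only needs to select ticks. They are all determined by $\mathcal O(b+K)$ random digits of each pair $(u_D,\sigma_D)$, except with probability $2^{-K}$. That event adds at most $H2^{-K}$ to the regret. There are polynomially many decoding sums and active features, and backward induction on rational inputs takes polynomial time. ∎

**Proof of Proposition 1.** Let $q^\pi$ and $\widehat q^\pi$ be the visiting probabilities of $\pi$ in the two MDPs, and let $I(\pi)=\sum_xq^\pi(x)\iota(x)$. Telescoping the Bellman equations gives
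$$V^\pi-\widehat V^\pi=\sum_{x=(h,s,a)}q^\pi(x)\big[R-\widehat R+(P-\widehat P)\widehat V^\pi_{h+1}\big](x).$$
Since $0\le\widehat V_{h+1}^\pi\le H-1$, this identity and its mirror image yield
$$|V^\pi-\widehat V^\pi|\le H\,I(\pi),\qquad |V^\pi-\widehat V^\pi|\le H\sum_x\widehat q^\pi(x)\iota(x).\tag{B.1}$$
Apply the same identity with the indicator of $x$ as the reward in both MDPs. It bounds $|\widehat q^\pi(x)-q^\pi(x)|$ by the part of $I(\pi)$ that comes from steps before that of $x$. As $\iota(x)\le1$,
$$\widehat q^\pi(x)\iota(x)\le I(\pi).\tag{B.2}$$

Let $\pi_{x,\lambda}$ be the policy planned with bonus $\lambda$ at $x$. It maximizes $\widehat V^\pi+\lambda\widehat q^\pi(x)$. Let $\pi^*$ be optimal in $\mathcal M$, and put $\Gamma=\widehat V^*-\widehat V^{\pi^*}\in[0,H]$. Then
$$\widehat V^*-\widehat V^{\pi_{x,\lambda}}\le\lambda,\qquad \widehat q^{\pi^*}(x)\le\widehat q^{\pi_{x,\lambda}}(x)+\Gamma/\lambda.\tag{B.3}$$

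Take $\lambda$ to be the smallest $\lambda_j\ge2Hd\Gamma$, so that $\Gamma\ge(\lambda-\epsilon)/(4Hd)$. By (B.1)–(B.3),
$$V^*-\widehat V^*\le H\sum_x\widehat q^{\pi^*}(x)\iota(x)-\Gamma\le H\sum_xI(\pi_{x,\lambda})-\frac\Gamma2 .$$
Write $\mathcal I=\mathbb E\,I(\pi)^2$. Each pair $(x,\lambda)$ is drawn with probability at least $\epsilon/(2d\lambda)$. By Cauchy–Schwarz, followed by maximization over $\lambda$,
$$V^*-\widehat V^*\le Hd\sqrt{2\lambda\mathcal I/\epsilon}-\frac{\lambda}{8Hd}+\epsilon\le\frac{4H^3d^3\mathcal I}{\epsilon}+\epsilon .$$

Next, (B.3) gives $\widehat V^*-\mathbb E\widehat V^\pi\le\sum_j2^{-j}\lambda_j=(J+1)\epsilon$. Also, (B.1) gives $\mathbb E(\widehat V^\pi-V^\pi)\le H\sqrt{\mathcal I}\le\epsilon+H^2\mathcal I/(4\epsilon)$. Add the three bounds. Finally, $\sum_xq^\pi(x)=H$ implies $\mathcal I\le H\sum_xq(x)\iota(x)^2$. ∎

**Lemma 1 (Sampling error).** *If $K\ge32L$, then $\mathbb E\mathcal N(\xi)\le C\sqrt{KL}\log K$ for every fixed $\xi$.*

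**Proof.** Let $\overline G_{D,i}=\sum_{k\in D}g(t_{k,D,i})\,\mathrm e(-\xi t_{k,D,i})$.

Condition on all the randomness except $(u_D,\sigma_D)$. By (F2), this fixes $g$ on $D$. For distinct integers $k,k'$, the pair $(u_D+k\sigma_D,\,u_D+k'\sigma_D)$ is uniform modulo $1$. So, for fixed $i$, the times $t_{k,D,i}$ are uniform in their slots and pairwise independent. It follows that $\mathbb E|\overline G_{D,i}-G_D|^2\le|D|$. Summing over $(D,i)$ gives
$$\mathbb E\max_{D,i}|\overline G_{D,i}-G_D|\le\sqrt{KL}.$$

By (F1), $\widehat G_{D,i}-\overline G_{D,i}$ is a sum of martingale differences of modulus at most $2/p$ and conditional variance at most $1/p$. Let $M$ be its real or imaginary part, with either sign, and let $\theta=\sqrt{p/K}\le p/2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\theta M}\le e^{\theta^2K/p}=e$. There are at most $8K(b+1)\le8K^2$ such variables $M$. Their expected maximum is therefore at most $(1+\log(8K^2))/\theta$, and $1/\theta=\sqrt{8KL}$. ∎

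**Lemma 2 (Decoding).** *Let $\xi=m+\nu$ with $\nu\in\mathbb G$ and an integer $0\le m<2^b$. If $|G_D(\xi)|>4(\mathcal N(\xi)+128L)$, then decoding $D$ adds $m$ to the list.*

**Proof.** Choose $\alpha\in\mathbb G$ within $K^{-2}$ of $\{m\sigma_D\}$. For a search time with shift $2^{-i}$, (4.1) gives
$$\mathrm e(-\nu t_k-m\sigma_Dk)=\mathrm e(mu_D+m2^{-i})\,\mathrm e(-\xi t_k).$$
Replacing $m\sigma_D$ by $\alpha$ changes the left side by at most $2\pi/K$. Hence
$$\big|Z_i-\mathrm e(mu_D+m2^{-i})G_D(\xi)\big|\le\mathcal N(\xi)+16\pi L<\tfrac14|G_D(\xi)| .$$
Since $\arcsin(1/4)<\pi/8$ and $\mathrm e(m)=1$, the argument of $Z_i\overline{Z_0}$ is within $\pi/4$ of $2\pi m2^{-i}$.

If $m_{i-1}=m\bmod2^{i-1}$, then $\mathrm e((m-m_{i-1})2^{-i})$ is $1$ or $-1$ according to whether the next bit of $m$ is $0$ or $1$. So (4.2) gives $m_i=m\bmod2^i$, and $m_b=m$ by induction. ∎

**Lemma 3 (Active features).** *Suppose that $1\le B\le K$, and let $\theta_\phi\ge0$ be fixed numbers with $\sum_\phi\theta_\phi\le2B$. Let $U_\phi$ be the union of the slots in which $\phi$ is active. Then*
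$$\mathbb E\Big[\sum_\phi\theta_\phi\int_{U_\phi}g\phi-\int g\widehat f\Big]\le CB\sqrt K\log K .$$

**Proof.** Let $\Sigma_\phi$ be the sum of $\widehat g_k\phi(t_k)$ over the fitting slots in which $\phi$ is active, and let $W_\phi$ be its final weight. Features that never become active have $\Sigma_\phi=0$ and are omitted below. By (F1), the left side equals
$$8\,\mathbb E\Big[\sum_\phi\theta_\phi\Sigma_\phi-\sum_{k\text{ fitting}}\widehat g_k\widehat f(t_k)\Big].$$

Because $Y_k\in[0,1]$ and $\widehat f$ is the projection of $\zeta$ onto $[0,1]$, we have $\widehat g_k(\zeta-\widehat f)(t_k)\le0$. The initial weights sum to at most $1$, so (3.1) gives
$$\sum_\phi W_\phi\le1+\sum_{k\text{ fitting}}\widehat g_k\zeta(t_k)\le1+\sum_{k\text{ fitting}}\widehat g_k\widehat f(t_k).$$

From $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we get $\eta\Sigma_\phi\le\log(W_\phi/w_0)+\frac14$. Apply $\log W\le\log a+W/a-1$ with $a=2B/\eta$. Since $\theta_\phi\le2B$,
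$$\theta_\phi\Sigma_\phi\le\frac{\theta_\phi}{\eta}\log\frac{2B}{\eta w_0}+W_\phi .$$
Summing over $\phi$ bounds the expression inside the last expectation by $1+\frac{2B}\eta\log\frac{2B}{\eta w_0}\le CB\sqrt K\log K$. ∎

**Proof of Proposition 2.** If $K<32L$ or $B>K$, the claimed bound exceeds $1$ for a suitable $C$. Assume otherwise.

**1. Discretization.** Take $\widetilde f$ from Definition 1. Replace each $a_n(t)$ by $a_n(\lfloor t\rfloor)$, round each $\xi_n$ down to a multiple of $K^{-2}$, and call the result $\overline f$. In $L^1[0,K]$, the first change costs at most $B$ and the second at most $2\pi B$. Thus $\int|\widetilde f-\overline f|\le8B$.

Write $a_n(\lfloor t\rfloor)$ as its initial value plus its jumps, and split these into real and imaginary parts. This gives $\overline f=\sum_\phi\theta_\phi\phi$, with deterministic $\theta_\phi\ge0$ and $\sum_\phi\theta_\phi\le2B$.

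**2. Inactive features.** Fix a feature $\phi$ with start $j$ and frequency $\xi=m+\nu$. Let $k^*$ be the last slot of the copy in which $m$ is not listed. If there is no such slot, or if $k^*<j$, then $g\phi=0$ outside $U_\phi$.

Otherwise, $\{j,\dots,k^*-1\}$ is a disjoint union of at most $2\log_2K$ blocks. Each was decoded before slot $k^*$ without producing $m$. By Lemma 2, each has $|G_D(\xi)|\le4(\mathcal N(\xi)+128L)$. Slot $k^*$ itself contributes at most $1$. Lemma 1 and $L\le K$ now give
$$\mathbb E\Big|\int_{U_\phi^c}g\phi\Big|\le1+8\log_2K\,\big(\mathbb E\mathcal N(\xi)+128L\big)\le C\sqrt{KL}\log^2K .$$
Together with Lemma 3, this shows that $\mathbb E\int g(\overline f-\widehat f)\le CB\sqrt{KL}\log^2K$.

**3. Combining the terms.** Let all integrals range over the slots of the copy, and put $\mathcal E=\int q_t(x)(f-\widehat f)^2=\int g(f-\widehat f)$. Then
$$\mathcal E=\int g(f-\widetilde f)+\int g(\widetilde f-\overline f)+\int g(\overline f-\widehat f).$$
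The first term is at most $\frac12\mathcal E+\frac12\int(f-\widetilde f)^2$, and the second is at most $8B$. Hence
$$\mathbb E\mathcal E\le\int(f-\widetilde f)^2+CB\sqrt{KL}\log^2K .$$
Add the two copies, divide by $K$, and use $L\le Cb\log K$. ∎

### B.3 Proofs of the lower bounds

Let $\mu(t)$ be the probability with which the agent's final policy plays action $1$. Then $\mathfrak R=\langle f_+\rangle-\mathbb E\langle f\mu\rangle$, where $f_+=\max(f,0)$. When averaging over a random environment, we may assume that the agent is deterministic and uses exactly $K$ episodes.

In the proofs of Theorems 2 and 3, put $N=\lfloor FT\rfloor$ and rescale time so that $T=1$. The coefficients $c_m=\langle\mu\cos(2\pi mt)\rangle$ satisfy $\sum_{m\ge1}c_m^2\le1$ by Bessel's inequality.

**Proof of Theorem 2.** Take $B=1$ for the first claim. Let $a=B/4$ and $n=\lceil C_1a\sqrt{K/\log N}\rceil$. We choose $C_1$ large, and then choose the constant $C$ of the theorem large. In particular, $n\le K\le N^{1/3}$.

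Choose $n$ disjoint subsets of $[N]$ of size $\lfloor N/n\rfloor$. Independently draw $m_j$ uniformly from the $j$th subset and $s_j$ uniformly from $\{\pm1\}$. Define
$$f^\circ(t)=\frac an\sum_{j=1}^ns_j\cos(2\pi m_jt),$$
and let $f$ be $f^\circ$ clipped to $[-\frac14,\frac14]$. When no clipping occurs, the environment lies in $\mathcal C(B,F,0)$.

**1. The optimal value.** Khintchine's inequality states that $\mathbb E|\sum_js_jy_j|\ge(\frac12\sum_jy_j^2)^{1/2}$. Combining it with $\sqrt y\ge y/\sqrt n$ on $[0,n]$ gives
$$\mathbb E\langle f_+^\circ\rangle=\tfrac12\mathbb E\langle|f^\circ|\rangle\ge\frac a{4\sqrt{2n}}\ge\frac a{6\sqrt n}.$$

**2. The agent's value.** Call $m$ *heavy* if $|c_m|>1/(24\sqrt n)$. At most $576n$ integers are heavy.

Let $\mathbb P$ be the joint law of the parameters and observations. Let $\mathbb P_j$ be the same law when the $j$th term is deleted from $f^\circ$ before clipping. The two means of each observation lie in $[\frac14,\frac34]$ and differ by at most $a/n$. By the chain rule,
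$$\mathrm{KL}(\mathbb P\|\mathbb P_j)\le6Ka^2/n^2\le6C_1^{-2}\log N .$$
Under $\mathbb P_j$, the frequency $m_j$ is independent of $\mu$. It is therefore heavy with probability at most $1152n^2/N\le N^{-1/4}$.

Every event $E$ satisfies $\mathbb P(E)\log(1/\mathbb P_j(E))\le\mathrm{KL}(\mathbb P\|\mathbb P_j)+\log2$. Hence $\mathbb P(m_j\text{ is heavy})\le1/576$ for large $C_1$ and $C$. The $m_j$ are distinct, so the sum of $|c_{m_j}|$ over the heavy ones is at most the square root of their number. Therefore
$$\mathbb E\langle f^\circ\mu\rangle\le\frac an\Big(\frac{\sqrt n}{24}+\sqrt{\frac n{576}}\Big)=\frac a{12\sqrt n},\qquad \mathbb E\langle f_+^\circ-f^\circ\mu\rangle\ge\frac a{12\sqrt n}.\tag{B.4}$$
For $B=1$ there is no clipping, and the first claim follows.

**3. Clipping.** If $K\ge CB^2b^3$, then $n/a^2\ge4C_1\sqrt C\log N$. Hoeffding's inequality gives $\mathbb P(|f^\circ(t)|>\frac18)\le2\exp(-n/(128a^2))$ for each $t$. The function $f^\circ$ is $2\pi aN$-Lipschitz. A union bound over a grid of spacing $N^{-2}$ shows that clipping has probability at most $1/N$.

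That event contributes at most $a/N\le a/(24\sqrt n)$ to the second expectation in (B.4). So some unclipped environment has $\mathfrak R\ge a/(24\sqrt n)\ge c(B^2b/K)^{1/4}$. ∎

**Proof of Theorem 3.**

**1. One tempo.** Take $f(t)=\frac14\cos(2\pi(\xi t+\varphi))$, with independent uniform $\xi\in[0,F)$ and $\varphi\in[0,1)$. Then $\mathbb E\langle f_+\rangle=1/(4\pi)$.

The law of the observations depends only on $\psi=\{\xi t_1+\varphi\}$ and $\xi_0=\xi\bmod(1/\Delta)$, and $\psi$ is independent of $\xi$. Given these two numbers and the observations, $\xi$ is uniform on the points $\xi_0+j/\Delta$ with $0\le j<M$, where $M\ge\lfloor F\Delta\rfloor\ge128$. The conditional mean of $f(t)$ thus has modulus at most
$$\frac14\Big|\frac1M\sum_{j<M}\mathrm e\big(j(t-t_1)/\Delta\big)\Big|.$$
The normalized sum has mean square $1/M$ over a period $\Delta$, and hence at most $2/M$ over $[0,1]$. So $\mathbb E\langle f\mu\rangle\le1/32$, and $\frac1{4\pi}-\frac1{32}>\frac1{25}$.

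**2. Several tempos.** Take $f(t)=\frac14\cos(2\pi mt)$ with $m$ uniform in $[N]$. Let $P_m$ be the law of the observations $y\in\{0,1\}^K$.

A *label* $z$ assigns to each progression $l$ a multiple $z_l$ of $1/K$ and a multiple $z_l'$ of $1/K^2$, both modulo $1$. There are $K^{3n}$ labels. Let $Q_z$ be the law of the observations when the $j$th point of progression $l$, for $0\le j<K$, is answered with mean $\frac12+\frac14\cos(2\pi(z_l+jz_l'))$.

Fix $m$ and $y$. The string $y$ determines the start $\tau_l$ and step $\Delta_l$ of each progression used. Rounding $m\tau_l$ and $m\Delta_l$ gives a label whose means along $y$ are within $\pi/K$ of the true ones. For this label, $P_m(y)\le(1+4\pi/K)^KQ_z(y)$. Thus $\sum_y\max_mP_m(y)\le e^{4\pi}K^{3n}$, and
$$\mathbb Ec_m^2=\frac1N\sum_y\sum_mP_m(y)\,c_m(y)^2\le\frac{e^{4\pi}K^{3n}}N .$$
The average regret is $\frac1{4\pi}-\frac14\mathbb Ec_m$, which proves the claim. ∎

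**Proof of Theorem 4.** Suppose that such an agent runs in time $(\log F)^\kappa$ for an integer $\kappa$. Use Assumption 1 with $\gamma=2\kappa+4$, and set $F=Q^n$. For large $n$ we have $\log F\le n^2$, so the agent plays at most $n^{2\kappa}$ episodes.

**1. Samples as clock readings.** From a sample $(\mathbf a,y)$, with $0\le a_i<Q$, form
$$v=\sum_{i=1}^na_iQ^{-i}+Q^{-n}U,$$
where $U$ is uniform on $[0,1)$ and its digits are drawn on demand. Then $v$ is uniform on $[0,1)$, and $\{Q^{i-1}v\}-a_i/Q\in[0,1/Q)$.

In the first case of Assumption 1, put $m=\sum_is_iQ^{i-1}$. With probability $1-o(1)$, the secret is nonzero, and its coordinates and all the errors used are at most $n$ in absolute value. Then $|m|\in[F]$, and
$$y/Q\equiv mv+\mathcal O(n^2/Q)\pmod1.\tag{B.5}$$

**2. Simulation.** When the agent requests $\tau$, take a fresh sample. Report the unique $t\in[\tau,\tau+1)$ with $\{t\}=v$, and a Bernoulli reward of mean $\frac12+\frac14\cos(2\pi y/Q)$. The time has exactly the required law. By (B.5), in the first case the whole interaction is within total variation distance $\mathcal O(n^{2\kappa+2}/Q)+o(1)=o(1)$ of an interaction with $f(t)=\frac14\cos(2\pi|m|t)$.

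**3. The test.** Take one more sample, and let $t$ be $v$ plus a uniform integer in $\{0,\dots,T-1\}$. Evaluate the agent's policy at $t$. Accept with probability
$$\tfrac12+\tfrac14\cos(2\pi y/Q)\,\mathbf 1\{\text{action }1\text{ is chosen}\}.$$
If $y$ is uniform, it is independent of the action, and the acceptance probability is $\frac12$. In the first case, the acceptance probability is $\frac12+\mathbb E\langle f\mu\rangle-o(1)\ge\frac12+\delta-o(1)$. Computing all probabilities to $n$ bits changes these values by $o(1)$. This contradicts Assumption 1. ∎

### B.4 Proofs for Section 5

**Proof of Corollary 1.** Rescale so that $T=1$. We may assume that $r\le K$. We show that the environment lies in $\mathcal C(B,F,\rho)$ with
$$B=C\sqrt r\log K,\qquad F=K^3(F_0+1),\qquad \rho^2=Cr/K .$$
Theorem 1 then gives the result.

**1. Periodic entries.** Normalize the period to one, and let $c_n$ be the Fourier coefficients of $f$. Since $0\le f\le1$, we have $\int_0^1(f(t+h)-f(t))^2dt\le rh$. Parseval's identity with $h=1/(4M)$ gives
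$$\sum_{M\le|n|<2M}|c_n|^2\le\frac r{8M},\qquad\text{and so}\qquad\sum_{M\le|n|<2M}|c_n|\le\frac{\sqrt r}2 .$$
Keep the terms with $|n|<K$. Their budget is at most $1+\sqrt r\log_2K$, and their frequencies before normalization are at most $KF_0$. The mean square error is at most $r/(4K)$ over a period, and at most twice this over $[0,T]$.

**2. Linear drift.** Extend $f$ to $\mathbb R$ as a solution. The solution space is translation invariant and has dimension at most $r$. For $w>0$, take a basis $\psi_n$ of this space that is orthonormal in $L^2[0,w]$. Some $t_0\in[0,w]$ has $\sum_n\psi_n(t_0)^2\le r/w$. The filter
$$\kappa_w(u)=\mathbf 1\{0\le t_0-u\le w\}\sum_n\psi_n(t_0)\psi_n(t_0-u)$$
is supported in $[-w,w]$, has $\|\kappa_w\|_2^2\le r/w$, and reproduces every solution at $t_0$. By translation invariance, $\kappa_w*f=f$ everywhere.

Partition $[1/K,1-1/K]$ into $\mathcal O(\log K)$ intervals $I$, each having a length $w\ge1/(2K)$ and lying at distance at least $2w$ from $\{0,1\}$. Let $I^+$ be the $2w$-neighborhood of $I$, and put $f_I=\kappa_w*(f\mathbf 1_{I^+})$. Then $f_I=f$ within distance $w$ of $I$. By Cauchy–Schwarz and Plancherel, the Fourier transform of $f_I$ has $L^1$ norm at most $\sqrt{5r}$. In particular, $|f_I|\le\sqrt{5r}$.

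Convolve $f_I$ with the Fejér kernel, the probability density whose Fourier transform is $(1-|\xi|/F)_+$. This kernel has mass at most $1/(F\tau)$ outside $[-\tau,\tau]$. With $\tau=1/(2K(F_0+1))\le w$, the resulting error on $I$ is at most
$$F_0\tau+2\sqrt{5r}/(F\tau)=\mathcal O(1/K).$$
Discretizing the frequency integral gives, with a further uniform error $1/K$, a finite sum with frequencies at most $F$ and coefficients of total modulus at most $\sqrt{5r}$.

Multiply this sum by $\mathbf 1_I$, which at most doubles its budget, and add over $I$. The two uncovered end intervals contribute at most $2/K$ to the mean square error. ∎

**Proof of Proposition 3.** Take $T=1$ and a deterministic agent, and write $X^F(t)=X_{Ft}$. The expected regret is $\frac18\big(1-\mathbb E\langle X^F(2\mu-1)\rangle\big)$.

The function $2\mu-1$ has norm at most $1$ in $L^2[0,1]$, and it is one of at most $2^K$ fixed functions. Let $\Pi$ project onto their span, and let $\Sigma$ be the second-moment operator of $X^F$. Then $\mathbb E\langle X^F(2\mu-1)\rangle\le\sqrt{\operatorname{tr}(\Pi\Sigma)}$.

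Split $\Sigma=\Sigma_a+\Sigma_c$ according to the atomic and continuous parts of the spectral measure. Both operators are positive, and $\operatorname{tr}\Sigma_a=\alpha$. Hence
$$\operatorname{tr}(\Pi\Sigma)\le\alpha+2^{K/2}\|\Sigma_c\|_{\mathrm{HS}} .$$
If $\omega$ is the Fourier transform of the continuous part, then $\|\Sigma_c\|_{\mathrm{HS}}^2\le F^{-1}\int_{-F}^F|\omega|^2$. By Wiener's lemma, this tends to zero for every finite measure without atoms. ∎
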